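\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Nats}{\mathbb{N}}
\newcommand{\NNInts}{\mathbb{Z}_+}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]

\begin{document}

\title[Black-box de Finetti representations]{Black-box de Finetti representations for exchangeable sequences and random multisets}
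\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An urn scheme generates an exchangeable sequence by updating a state after every term. By de Finetti's theorem, a sequence with the same law can be generated without state, by parties who share a random seed and never communicate. We ask when they can do so exactly if the law is unknown and each party may only make finitely many calls to independent copies of the urn scheme. Under a nondegeneracy assumption, we give a necessary and sufficient condition, which extends the Keane--O'Brien theorem on Bernoulli factories from probabilities to mixing measures. On a finite alphabet, a single algorithm works for every mixing measure that has no isolated mass on the boundary of the simplex, and no law can be added to this class. On an infinite alphabet there is no such algorithm. We also characterize the classes of purely atomic base measures, with infinitely many atoms, for which black-box Bernoulli processes yield stateless negative binomial processes. Arbitrarily weak uniform bounds on the atoms suffice, whereas for the generalized beta processes state is unavoidable. For binary sequences, the optimal tail of the coding radius is $t^{-1/2}$ up to logarithmic factors.
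\end{abstract}

\maketitle

\section{Introduction}

An urn scheme is a rule for generating the next term of an exchangeable sequence from a record of the earlier ones. Urn schemes are the usual means of simulating Bayesian nonparametric models exactly. The Indian buffet process, for example, generates Bernoulli processes directed by a beta process without ever producing the beta process \citep{GG06,TJ07}. \citet{HR19} showed that any scheme of this kind can serve as a black box: from finitely many of its outputs, and with no knowledge of its law, one obtains a negative binomial process directed by the same base measure. They contrast this with explicit representations of the base measure, such as stick-breaking \citep{TGG07}, which must be discovered separately for each prior and are truncated in practice.

The explicit representations have one advantage that the black box gives up. All the outputs of an urn scheme pass through a single evolving state, whereas de Finetti's theorem promises a representation
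\begin{equation}\label{eq:rep}
X_n = F(\omega,u_n), \qquad n\in\Nats,
\end{equation}
with $\omega,u_1,u_2,\dotsc$ independent and identically distributed. Given the shared seed $\omega$, any number of parties can generate terms in parallel, without communicating and without knowing their own indices. The question of when state can be removed in this way was raised for the Indian buffet process by \citet{RMGT08}, and for general exchangeable programs by \citet{FR12} and \citet{SYAFR17}.

In this article we determine when the two advantages can be had together. We let $\omega$ and each $u_n$ consist of fair bits and independent runs of the black box. We ask for a map $F$ that reads finitely many entries of its inputs, does not depend on the unknown law, and gives \eqref{eq:rep} exactly the right distribution. It is not clear that this is ever possible for a rich class of priors. The private runs are directed by fresh, unrelated draws from the prior, and a finite part of a shared run only gives an estimate of the measure that directs it. Our results are as follows.
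\begin{enumerate}[leftmargin=*]
\item Under a nondegeneracy assumption, $F$ exists if and only if the target mixing measure depends continuously on the black box and satisfies certain polynomial lower bounds, both globally and locally (Theorem~\ref{thm:main}).
\item On a finite alphabet, one $F$ represents every exchangeable law whose mixing measure has no isolated mass on the boundary of the simplex. This includes every prior on the open simplex, and no further law can be added (Theorem~\ref{thm:finite}). On an infinite alphabet, even the mixtures of two fully supported distributions have no common $F$ (Proposition~\ref{prop:infinite}).
\item For random multisets, the criterion can be written in terms of the atoms of the base measure (Theorem~\ref{thm:multisets}). It holds under arbitrarily weak uniform bounds on the atoms. It fails for the generalized beta processes of \citet{Roy14}, so a construction as general as that of \citet{HR19} must keep state.
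\item For binary sequences with bias bounded away from $0$ and $1$, an explicit $F$ needs more than $t$ runs of length $t$ with probability $O(\sqrt{\log t/t})$. This is optimal up to a factor $\log t$ (Theorem~\ref{thm:cost}).
\end{enumerate}

The closest earlier result is the computable de Finetti theorem of \citet{FR12}, which computes the mixing measure from the numerical values of the finite-dimensional probabilities. Those values can be extracted from the source code of a sampler, but they cannot be obtained with certainty from its outputs. We use outputs only, and our negative results show that this changes the answer. The obstruction is one of information, unlike the computability barrier found for exchangeable graphs by \citet{AAFRR19}. Accordingly, our algorithms are finitary decision rules, and we do not claim that the general construction is computable or efficient.

When the mixing measure is a point mass, the seed plays no role and the problem is that of building a \emph{Bernoulli factory} \citep{KO94,NP05,PS22}. We use such a factory as a subroutine. We also borrow the idea of comparing an unknown quantity with a shared random threshold, which appears in the extension of Skorohod's representation by \citet{BD83} and in replicable algorithms \citep{ILPS22}. Thresholds supply the continuity that a factory needs, but not the lower bounds. The main new step is to generate a seed that supplies both.

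Section~\ref{sec:prelims} sets up the model and states the criterion. Section~\ref{sec:main} contains the construction, its converse and the results on finite and infinite alphabets. Random multisets are treated in Section~\ref{sec:multisets} and the cost for binary sequences in Section~\ref{sec:cost}. The factory subroutine is built in Appendix~\ref{sec:factory}.

\section{Notation and background}\label{sec:prelims}

Let $\NNInts=\{0,1,2,\dotsc\}$, and let $E$ be a finite or countable set of at least two \emph{letters}. Write $\Delta$ for the probability mass functions (p.m.f.s) on $E$ with the $\ell^1$ distance, and $\Delta^\circ$ for those that are positive at every letter. Spaces of laws carry the weak topology.

\subsection{Exchangeable sequences}\label{sec:exch}

An exchangeable sequence in $E$ is conditionally i.i.d.\ given a random $Q\in\Delta$. The law of $Q$ is unique and is called the \emph{mixing measure}. We use two standard facts. First, by the portmanteau theorem, pushing laws forward along a topological embedding of metric spaces preserves and reflects weak convergence. Second, mixing measures converge to a given mixing measure if and only if the finite-dimensional distributions of the sequences converge. Indeed, these distributions are the mixed moments of $Q$, and $\Delta$ embeds in the compact space $[0,1]^E$ by Scheff\'e's lemma.

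\subsection{Black boxes}

A \emph{source} is a law $\theta$ on $A^\Nats$, where $A$ is countable, and a \emph{run} is a sample from $\theta$. For a finite word $w$, let $\theta[w]$ be the probability that a run begins with $w$. The black box is an unknown member of a known set $\Theta$ of sources. We give $\Theta$ the topology generated by the maps $\theta\mapsto\theta[w]$, which is separable and metrizable.

A word $w$ is \emph{admissible} if $\theta[w]>0$ for some $\theta\in\Theta$. We say that $\Theta$ has \emph{common support} if every admissible word has positive probability under every $\theta\in\Theta$. A \emph{monomial} is a function
\[
m(\theta)=c\,\theta[w_1]\cdots\theta[w_n],
\]
where $c\in(0,1]$, $n\ge0$ and the words are admissible. Monomials are continuous, at most one, and closed under products. Under common support they are strictly positive.

A \emph{tape} is an infinite array with independent rows, in which row $0$ consists of independent fair bits and rows $1,2,\dotsc$ are runs. Its law is denoted $\PP_\theta$. The \emph{block} $\omega|t$ of a tape $\omega$ consists of the first $t$ entries of rows $0,\dots,t$. If a block has positive probability under some $\theta$, then its probability is a monomial.

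A \emph{finitary algorithm} is a deterministic rule that reads entries of its inputs one at a time and, on the basis of what it has read, either chooses another entry or halts with an output in a countable set. The rule may depend on $\Theta$ but not on $\theta$. A tape can be split into countably many independent tapes, and fair bits suffice to sample any known p.m.f. We use both facts without comment.

\subsection{Factories}

Our factories have a second input $v$, whose coordinates they read exactly. Let $\cV$ be a countable product of countable discrete sets, and let $D$ be any subset of $\Theta\times\cV$.

\begin{definition}[simulable]
A map $q\colon D\to\Delta$ is \emph{simulable} if some finitary algorithm with inputs $u$ and $v$, called a \emph{factory}, halts a.s.\ with output law $q(\theta,v)$ whenever $(\theta,v)\in D$ and $u\sim\PP_\theta$. A function $m\colon D\to[0,1]$ is simulable if the Bernoulli law with mean $m$ is.
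\end{definition}

Monomials are simulable, and so are finite products and countable convex combinations of simulable functions. Simulable maps are continuous: each output probability is a sum of nonnegative continuous functions, hence lower semicontinuous, and these probabilities add up to one. The following variant of the theorems of \citet{KO94} and \citet{PS22} is proved in Appendix~\ref{sec:factory}.

\begin{lem}\label{lem:factory}
Let $q\colon D\to\Delta$ be continuous. Suppose that for each $x\in E$ there is a simulable function $m_x\le q(\cdot)(x)$ that is positive wherever $q(\cdot)(x)$ is. Then $q$ is simulable.
\end{lem}

\subsection{Stateless constructions}

A \emph{kernel} on an open set $G\subseteq\Theta$ is a family $\rho=(\rho_\theta)_{\theta\in G}$ of laws on $\Delta$. Fix a kernel $\pi$ on $\Theta$, the \emph{target}.

\begin{definition}[stateless construction]
A \emph{stateless construction} of $\pi$ is a finitary algorithm $F$, with two tapes as inputs, that has the following property. For every $\theta\in\Theta$, if $\omega,u_1,u_2,\dotsc$ are independent with law $\PP_\theta$, then $F(\omega,u_n)$ halts a.s.\ and the exchangeable sequence $(F(\omega,u_n))_{n\in\Nats}$ has mixing measure $\pi_\theta$.
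\end{definition}

We call $\omega$ the \emph{shared} tape and the $u_n$ the \emph{private} tapes. Put
\begin{equation}\label{eq:qF}
q_F(\theta,\omega)(x)=\PP_\theta\{u\colon F(\omega,u)=x\}.
\end{equation}
The definition says that $q_F(\theta,\omega)$ is a.s.\ a p.m.f.\ and has law $\pi_\theta$.

\subsection{Summary}

We can now state the criterion. Let $\rho$ be a kernel on $G$, and let $\cU\subseteq G$ and $O\subseteq\Delta$ be open. The pair $(\cU,O)$ is \emph{anchored} for $\rho$ if there are monomials $(m_x)_{x\in E}$ such that, for every finite $S\subseteq E$, the function
\begin{equation}\label{eq:anchor}
\theta\mapsto\rho_\theta\{Q\in O\colon Q(x)\ge m_x(\theta)\text{ for all }x\in S\}
\end{equation}
is bounded below on $\cU$ by a monomial, which may depend on $S$.

\begin{definition}[tame kernel]
The kernel $\rho$ is \emph{tame} if
\begin{enumerate}[label=\textup{(\Alph*)}]
\item $\theta\mapsto\rho_\theta$ is continuous;
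\item $(G,\Delta)$ is anchored; and
\item whenever $O$ is open and $\rho_\theta(O)>0$, the pair $(\cU,O)$ is anchored for some open neighborhood $\cU$ of $\theta$.
\end{enumerate}
\end{definition}

Call $\theta$ \emph{nondegenerate} if it gives positive probability to every admissible word and $\pi_\theta(\Delta^\circ)=1$. We will show that if $\Theta$ has common support and at least one nondegenerate member, then $\pi$ has a stateless construction if and only if it is tame.

For comparison, suppose that a run is a sequence of $p$-coins, with $0<p<1$, and that the target is the point mass at the Bernoulli law with mean $f(p)\in(0,1)$. Then (A) and (B) are the continuity and polynomial bounds of \citet{KO94}, and (C) follows from them. Condition (C) is the source of all the impossibility results below.

\section{A stateless construction}\label{sec:main}

Assume, until the statement of Theorem~\ref{thm:main}, that $\Theta$ has common support and that $\pi$ is tame. We begin by splitting a tame kernel into tame pieces, most of which have small diameter.

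\begin{lem}\label{lem:split}
Let $\rho$ be a tame kernel on $G$, let $x\in E$, and let $0<\eps\le1/2$. There are continuous functions $g_j\colon G\times\Delta\to[0,1]$, for $j\in\NNInts$, with $\sum_jg_j(\theta,\cdot)=1$ $\rho_\theta$-a.s.\ for every $\theta$, such that the following holds. Put
\[
a_j(\theta)=\int g_j(\theta,Q)\,\rho_\theta(\dee Q),\qquad
\rho^j_\theta(\dee Q)=\frac{g_j(\theta,Q)}{a_j(\theta)}\,\rho_\theta(\dee Q).
\]
Then $a_j$ is continuous, $\rho^j$ is a tame kernel on $G^j=\{a_j>0\}$, and
\begin{enumerate}[label=\textup{(\roman*)}]
\item $a_0+a_1\le\eps$, and $\min(a_0,a_1)$ is bounded below on $G$ by a monomial;
\item for odd $j$, there is a monomial $\ell^j$ such that $Q(x)\ge\ell^j(\theta)$ holds $\rho^j_\theta$-a.s.\ for all $\theta\in G^j$;
\item for $j\ge2$, the laws $\rho^j_\theta$ are all carried by one ball $O^j$ of diameter at most $\eps$, and if $j$ is even then $Q(x)\le\eps$ on $O^j$.
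\end{enumerate}
\end{lem}

\begin{proof}
Let $m_x$ be the monomial given by (B), and put
\[
g_0=\frac\eps2,\qquad
g_1(\theta,Q)=\frac\eps2\min\Bigl\{1,\Bigl(\frac{2Q(x)}{m_x(\theta)}-1\Bigr)^+\Bigr\}.
\]
We have $g_1=\eps/2$ where $Q(x)\ge m_x(\theta)$, so (B) gives (i). Property (ii) holds for $j=1$ with $\ell^1=m_x/2$.

Let $\Gamma=\{(\theta,Q)\colon\theta\in G,\ Q\in\supp\rho_\theta\}$. For each $(\theta_0,Q_0)\in\Gamma$, choose an open ball $O$ centered at $Q_0$ whose radius is at most $\eps/2$, and also at most $Q_0(x)/2$ if $Q_0(x)>0$. Let $\tilde O$ be the concentric ball of half the radius. By (C), there is an open $\cU\ni\theta_0$ such that $(\cU,\tilde O)$ is anchored. By the Lindel\"of property, countably many of the boxes $\cU\times\tilde O$ cover $\Gamma$.

List these boxes as $\cU^j\times\tilde O^j$, for $j\ge2$, so that each occurs infinitely often. Use odd indices for boxes with $Q_0(x)>0$ and even indices for the others, and give any unused index the empty box. Choose continuous functions $\phi_j\colon G\to[0,1]$ and $\psi_j\colon\Delta\to[0,1]$ such that $\{\phi_j>0\}=\cU^j$, $\psi_j=1$ on $\tilde O^j$, and $\psi_j=0$ outside the corresponding ball $O^j$. Define
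\[
g_j=(1-g_0-g_1)\,\frac{\phi_j\psi_j}{2}\prod_{2\le i<j}\Bigl(1-\frac{\phi_i\psi_i}2\Bigr),\qquad j\ge2,
\]
using the same $\phi_j$ and $\psi_j$ for all occurrences of a box. The product tends to zero on $\Gamma$, so $\sum_{j\ge0}g_j=1$ there. The choice of radii gives (iii), and gives (ii) with constant $\ell^j$.

It remains to prove that the pieces are tame. By (A), the law $\delta_\theta\otimes\rho_\theta$ depends continuously on $\theta$. Hence $a_j$ is continuous and $\rho^j$ satisfies (A).

For (B), note first that $\rho^0=\rho$. Next, $\rho^1_\theta\ge\rho_\theta$ on the set $\{Q(x)\ge m_x(\theta)\}$, so the bound for $\rho$ with the set $S\cup\{x\}$ is a bound for $\rho^1$ with the set $S$. For $j\ge2$, we have $g_j\le\phi_j$ everywhere and $g_j\ge2^{-j}\phi_j$ when $Q\in\tilde O^j$. Thus $a_j\le\phi_j$, $G^j\subseteq\cU^j$, and $\rho^j_\theta\ge2^{-j}\rho_\theta$ on $\tilde O^j$. Since $(\cU^j,\tilde O^j)$ is anchored for $\rho$, the pair $(G^j,\Delta)$ is anchored for $\rho^j$.

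For (C), let $O$ be open with $\rho^j_{\theta_0}(O)>0$. Then $g_j(\theta_0,Q_0)>0$ for some $Q_0\in O\cap\supp\rho_{\theta_0}$. So $g_j\ge c>0$ on some open box $\cU'\times O'\subseteq G^j\times O$ containing $(\theta_0,Q_0)$. For $\theta\in\cU'$ we then have $\rho^j_\theta\ge c\rho_\theta$ on $O'$, and it suffices to apply (C) for $\rho$ to $\theta_0$ and $O'$.
\end{proof}

Let $x_1,x_2,\dotsc$ list every letter infinitely often. We build a tree of tame kernels $\rho^s$ on open sets $G^s$, indexed by finite sequences $s$ in $\NNInts$, with $\pi$ at the root. At a node $s$ of length $k-1$, apply Lemma~\ref{lem:split} to $\rho^s$ with $x=x_k$ and $\eps=2^{-k}$. Denote the resulting objects by $g^s_j$, $a^s_j$, $\rho^{sj}$, $G^{sj}$, $\ell^{sj}$ and $O^{sj}$, and the monomial in (i) by $m^s$. Nodes with empty domain are discarded. For any sequence $J$, write $J_{[k]}=(J_1,\dots,J_k)$.

A path through the tree describes a point of $\Delta$ with increasing accuracy. The seed will hold a noisy version of a path, with noise given by the transition probabilities
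\[
\kappa(j,n)=\begin{cases}2^{-i-1}&\text{if }n=j+2i\text{ for some }i\in\NNInts,\\0&\text{otherwise.}\end{cases}
\]
Let $\cW=\NNInts\times\{0,1\}^\Nats$. We write the elements of $\cW^\Nats$ as $v=(N_k,V_k)_{k\in\Nats}$, and read $V_k$ as the binary expansion of a number in $[0,1]$. By induction we define sets $D_k\subseteq\Theta\times\cW^k$, and locally constant functions $J_1,\dots,J_k$ on $D_k$, such that
\begin{equation}\label{eq:JN}
\theta\in G^{J_{[k]}},\qquad J_i\le N_i\quad\text{and}\quad J_i\equiv N_i \pmod 2\qquad\text{for }i\le k.
\end{equation}

Start with $D_0=\Theta$. At a point of $D_{k-1}$, put $s=J_{[k-1]}$ and
\[
b_k(n)=\sum_ja^s_j(\theta)\,\kappa(j,n),\qquad n\in\NNInts.
\]
This is a p.m.f.\ that depends continuously on the point of $D_{k-1}$. By (i),
\[
b_k(n)\ge2^{-n-1}m^s(\theta)\ge2^{-n-1}\prod_{s'}m^{s'}(\theta),
\]
where $s'$ ranges over the finitely many nodes of length $k-1$ with $s'_i\le N_i$ for all $i$. The right side is positive. It is also simulable, because it is a known monomial once $N_{[k-1]}$ has been read. By Lemma~\ref{lem:factory}, there is a factory for $b_k$ on $D_{k-1}$.

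Given in addition $(N_k,V_k)\in\cW$, put
\[
c_j=\frac1{b_k(N_k)}\sum_{i\le j}a^s_i(\theta)\,\kappa(i,N_k),\qquad -1\le j\le N_k,
\]
so that $c_{-1}=0$ and $c_{N_k}=1$. Let $D_k$ consist of the points of $D_{k-1}\times\cW$ at which $V_k$ differs from every $c_j$, and let $J_k$ be the index $j$ with $c_{j-1}<V_k<c_j$. The $c_j$ are continuous, so $J_k$ is locally constant on $D_k$. Since $a^s_{J_k}(\theta)\kappa(J_k,N_k)>0$, we have \eqref{eq:JN}.

\begin{algorithm}[the seed]\label{alg:seed}
For $k=1,2,\dotsc$, using a fresh part of the shared tape at each step:
\begin{enumerate}
\item Draw $N_k$ with the factory for $b_k$, whose second input is $v_{[k-1]}$.
\item Let $V_k$ be a sequence of fair bits.
\end{enumerate}
Denote the result by $v(\omega)$. Its coordinates are evaluated only when requested.
\end{algorithm}

For intuition, the seed and the unknown source together determine the path $J$, and hence a draw $Q$ from $\pi_\theta$. In general no party learns even the first step of this path. However, $Q$ depends continuously on $\theta$. Moreover, the visible numbers $N_k$ leave only finitely many possibilities for each step, and their parities reveal which letters have positive probability. This is enough for a factory to sample from $Q$.

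\begin{thm}\label{thm:main}
Let $\Theta$ be a set of sources and let $\pi$ be a kernel on $\Theta$.
\begin{enumerate}
\item If $\Theta$ has common support and $\pi$ is tame, then $\pi$ has a stateless construction.
\item If $\Theta$ has a nondegenerate member and $\pi$ has a stateless construction, then $\pi$ is tame.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (1)]
Let $\Lambda_\theta$ be the law of a path that moves from node $s$ to node $sj$ with probability $a^s_j(\theta)$. Call a path $J$ \emph{$\theta$-typical} if $J_k\ge2$ for all large $k$ and there is a point $Q_J\in\Delta$ such that
\begin{equation}\label{eq:typical}
Q_J\in O^{J_{[k]}}\ \text{ if }J_k\ge2,\qquad
Q_J(x_k)\ge\ell^{J_{[k]}}(\theta)\ \text{ if }J_k\text{ is odd}.
\end{equation}
The point $Q_J$ is then the limit of the centers of the balls $O^{J_{[k]}}$, so it is a measurable function of $J$ alone.

We claim that if $J\sim\Lambda_\theta$, then $J$ is a.s.\ $\theta$-typical and $Q_J\sim\pi_\theta$. To see this, draw $Q\sim\pi_\theta$ and then let a path $J$ move from $s$ to $sj$ with probability $g^s_j(\theta,Q)$. By Bayes' rule and induction, the conditional law of $Q$ given $J_{[k]}=s$ is $\rho^s_\theta$. So these probabilities a.s.\ sum to one, and $J\sim\Lambda_\theta$. By (i) and the Borel--Cantelli lemma, $J_k\ge2$ eventually. By (ii) and (iii), $Q$ a.s.\ satisfies \eqref{eq:typical}. This proves the claim.

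Now let $\omega\sim\PP_\theta$ and $v=v(\omega)$. Suppose that $(\theta,v_{[k-1]})\in D_{k-1}$ a.s. Then the factory for $b_k$ halts a.s., and $(\theta,v_{[k]})\in D_k$ a.s.\ because $V_k$ is uniform and independent of $(v_{[k-1]},N_k)$. With $s=J_{[k-1]}$,
\[
\PP_\theta\{N_k=n,\ J_k=j\mid v_{[k-1]}\}=b_k(n)\,\frac{a^s_j(\theta)\kappa(j,n)}{b_k(n)}=a^s_j(\theta)\kappa(j,n).
\]
Summing over $n$ and using induction, we find that the path $J(\theta,v)$ is a.s.\ defined and has law $\Lambda_\theta$.

Let $D$ be the set of $(\theta,v)\in\Theta\times\cW^\Nats$ such that $(\theta,v_{[k]})\in D_k$ for all $k$ and $J(\theta,v)$ is $\theta$-typical. Define $q(\theta,v)=Q_{J(\theta,v)}$ on $D$. We have shown that
\begin{equation}\label{eq:law}
(\theta,v(\omega))\in D\ \text{ a.s.}\qquad\text{and}\qquad q(\theta,v(\omega))\sim\pi_\theta.
\end{equation}

We check that $q$ satisfies the hypotheses of Lemma~\ref{lem:factory}. At any point of $D$ we have $J_k\ge2$ for all large $k$. For each such $k$, the node $J_{[k]}$ is constant on a neighborhood of the point, and there $q$ takes values in a ball of diameter at most $2^{-k}$. So $q$ is continuous. For the lower bounds, put
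\[
m_x(\theta,v)=\sum_{k\colon x_k=x}2^{-k}\,\mathbf 1\{N_k\text{ is odd}\}\prod_s\ell^s(\theta),
\]
where $s$ ranges over the nodes of length $k$ with $s_k$ odd and $s_i\le N_i$ for all $i$. This function is simulable: choose $k$ with probability $2^{-k}$, read $N_{[k]}$, and simulate the corresponding term. By \eqref{eq:JN} and \eqref{eq:typical}, we have $m_x\le q(\cdot)(x)$. Suppose that $q(\theta,v)(x)>0$, and choose $k$ with $x_k=x$, $J_k\ge2$ and $2^{-k}<q(\theta,v)(x)$. Then $J_k$ is odd by (iii). Hence $N_k$ is odd and $m_x(\theta,v)>0$.

So there is a factory for $q$ on $D$. Let $F(\omega,u)$ run it on the private tape $u$, computing the coordinates of $v(\omega)$ by Algorithm~\ref{alg:seed} as they are requested. Almost surely there are finitely many requests, and each is answered from finitely many entries of $\omega$. Thus $q_F(\theta,\omega)=q(\theta,v(\omega))$ a.s., and \eqref{eq:law} completes the proof.
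\end{proof}

\begin{proof}[Proof of (2)]
Let $F$ be a stateless construction and let $\theta^*$ be nondegenerate. The joint law of the first $n$ outputs is simulable, hence continuous in $\theta$. By Section~\ref{sec:exch}, this gives (A).

For (C), let $O$ be open with $\pi_{\theta_0}(O)>0$. Choose a tape $\omega_0$, all of whose blocks have positive probability under $\theta_0$, such that $Q_0=q_F(\theta_0,\omega_0)$ lies in $O$. Choose $\eta>0$ so that $O$ contains the ball of radius $2\eta$ about $Q_0$. Let $L_t(\theta)(x)$ be the probability, over $u\sim\PP_\theta$, that $F(\omega_0,u)$ outputs $x$ having read only entries of $\omega_0|t$ and $u|t$. By Scheff\'e's lemma, $L_t$ is continuous in $\ell^1$, and $L_t(\theta_0)\uparrow Q_0$. So for some $t$, which we now fix, the open set
\[
\cU=\{\theta\colon\|L_t(\theta)-Q_0\|_1<\eta\}
\]
contains $\theta_0$. For $\theta\in\cU$, the total mass of $L_t(\theta)$ exceeds $1-\eta$, so every p.m.f.\ that dominates $L_t(\theta)$ lies in $O$. Hence $q_F(\theta,\omega)\in O$ for $\PP_\theta$-almost every $\omega$ that extends $\omega_0|t$.

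The block $\omega_0|t$ has positive probability under $\theta^*$. It therefore has an extension $\omega^*$, all of whose blocks have positive probability under $\theta^*$, with $q_F(\theta^*,\omega^*)\in\Delta^\circ$. For each letter $x$ there are then a size $t_x\ge t$ and a private block $\tau_x$ of that size, of positive probability under $\theta^*$, such that $F$ outputs $x$ on reading only $\omega^*|t_x$ and $\tau_x$. Let $m_x(\theta)$ be the probability of $\tau_x$, which is a monomial.

Given a finite set $S$, let $t_S$ be the largest of $t$ and the $t_x$ with $x\in S$. For $\theta\in\cU$ and almost every $\omega$ extending $\omega^*|t_S$, the p.m.f.\ $q_F(\theta,\omega)$ lies in $O$ and gives each $x\in S$ mass at least $m_x(\theta)$. So \eqref{eq:anchor} is at least the probability of $\omega^*|t_S$, which is a monomial. This proves (C). The same argument with $O=\Delta$, $t=0$ and $\cU=\Theta$ proves (B).
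\end{proof}

The proof also shows why the parties need runs of their own. If $F$ reads only the fair bits of its private tape, then $L_t$ does not depend on $\theta$, and so $\cU=\Theta$. Under common support, all the $\pi_\theta$ must then have the same topological support. This excludes even an i.i.d.\ coin of unknown bias.

We now turn to the basic example. Let $\Theta$ be a set of exchangeable laws on $E^\Nats$, and let $\pi_\theta$ be the mixing measure of $\theta$. In this case we call a stateless construction a \emph{black-box de Finetti representation} of $\Theta$. Condition (A) always holds, by Section~\ref{sec:exch}.

\begin{definition}[isolated boundary mass]
An exchangeable law $\theta$ has \emph{isolated boundary mass} if there is an open $O\subseteq\Delta$ with $\pi_\theta(O)>0$ and $\pi_\theta(O\cap\Delta^\circ)=0$.
\end{definition}

For binary sequences, a mixture of an atom at $0$ with the uniform distribution has no isolated boundary mass, whereas a mixture of atoms at $0$ and $1/2$ does.

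\begin{thm}\label{thm:finite}
Let $E$ be finite.
\begin{enumerate}
\item The set of all exchangeable laws without isolated boundary mass has a black-box de Finetti representation.
\item If $\Theta$ contains every law with $\pi_\theta(\Delta^\circ)=1$, and one law with isolated boundary mass, then it has none.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Each of these laws has $\pi_\theta(\Delta^\circ)>0$, so it gives every word positive probability. Let the word $w$ list each letter once, so that $\theta[w]=\int\prod_xQ(x)\,\pi_\theta(\dee Q)$. The integrand is at most one, so it is at least $\theta[w]/2$ with probability at least $\theta[w]/2$. This gives (B) with $m_x=\theta[w]/2$.

If $O$ is open and $\pi_{\theta_0}(O)>0$, then for some $c>0$ the open set $O\cap\{\min_xQ(x)>c\}$ has mass greater than $c$ under $\pi_{\theta_0}$. The same is true for all $\theta$ near $\theta_0$. This gives (C) with constant monomials, and Theorem~\ref{thm:main}(1) applies.

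(2) Let $\theta_0$ have isolated boundary mass, witnessed by $O$. Choose an open ball $O'$ with $\pi_{\theta_0}(O')>0$, small enough that the concentric ball of twice the radius lies in $O$ and that some $P\in\Delta^\circ$ lies outside $O'$. For $a,s\in(0,1)$, let $\theta_{a,s}\in\Theta$ be directed by $P$ with probability $a$, and otherwise by $(1-s)Q+sP$, where $Q\sim\pi_{\theta_0}$.

Any neighborhood $\cU$ of $\theta_0$ contains $\theta_{a,s}$ for some fixed $a$ and all small $s$. Because of the atom at $P$, every monomial stays bounded away from zero as $s\to0$. But if $s$ is small and $(1-s)Q+sP\in O'$, then $Q\in O$. So $Q$ a.s.\ vanishes at some letter, and that letter has mass at most $s$ under $(1-s)Q+sP$. Hence \eqref{eq:anchor}, with the sets $O'$ and $S=E$, vanishes at $\theta_{a,s}$ for small $s$. Thus (C) fails, and Theorem~\ref{thm:main}(2) applies.
\end{proof}

On an infinite alphabet every p.m.f.\ is close to the boundary, and the same obstruction arises inside $\Delta^\circ$.

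\begin{prop}\label{prop:infinite}
Let $E=\Nats$. The set of laws whose mixing measure is $\frac12\delta_P+\frac12\delta_R$ for some $P,R\in\Delta^\circ$ has no black-box de Finetti representation.
\end{prop}

\begin{proof}
Fix such a law with $P\ne R$, and an open ball $O$ about $R$ that excludes $P$. For $x\ge2$ and $s\in(0,1)$, obtain $R_{x,s}$ from $R$ by moving a fraction $1-s$ of the mass at $x$ to the letter $1$. Given a neighborhood of the law, we can fix $x$ so large that the law built from $P$ and $R_{x,s}$ lies in it for all $s$. The atom at $P$ keeps every monomial bounded away from zero, while $R_{x,s}(x)\to0$ as $s\to0$. So \eqref{eq:anchor} with $S=\{x\}$ vanishes for small $s$, and (C) fails.
\end{proof}

\section{Application to random multisets}\label{sec:multisets}

We return to the setting of \citet{HR19}. Let $B=\sum_kp_k\delta_{\gamma_k}$ be a finite, purely atomic random base measure with infinitely many atoms. Its ranked masses form a random element, with law $\Pi$, of
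\[
\nabla=\Bigl\{p\colon1>p_1\ge p_2\ge\dots>0,\ \sum_kp_k<\infty\Bigr\},
\]
which we equip with the $\ell^1$ distance. Given $B$, a Bernoulli process contains the atoms $\gamma_k$ independently, with probabilities $p_k$. A negative binomial process with parameter $r>0$ gives them multiplicities $x=(x_k)$ with probability
\begin{equation}\label{eq:nb}
Q_p(x)=Z(p)^r\prod_k\frac{(r)_{x_k}}{x_k!}\,p_k^{x_k},\qquad Z(p)=\prod_k(1-p_k),
\end{equation}
where $(r)_n$ is the rising factorial. Thus $Q_p$ is a p.m.f.\ on the countable set $E$ of finite multisets of $\Nats$.

A run is now an exchangeable sequence $(Y_n)$ of Bernoulli processes directed by a copy of $B$. We rename its atoms $1,2,\dotsc$ in order of first appearance, breaking ties uniformly at random, and denote the resulting source by $\theta_\Pi$. Every word consistent with this naming has positive probability given any $p\in\nabla$, so these sources have common support.

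\begin{definition}
A class $\cC$ of laws on $\nabla$ has a \emph{stateless negative binomial construction} with parameter $r$ if there is a finitary algorithm $F$, with outputs in $E$, such that the following holds for all $\Pi\in\cC$. With tapes drawn from $\theta_\Pi$, the sequence $(F(\omega,u_n))$ has the same law, after the renaming above, as a sequence of negative binomial processes with parameter $r$ directed by $B$.
\end{definition}

The definition lets $F$ label the atoms in any way. Suppose that the locations $\gamma_k$ are i.i.d.\ from a known diffuse law and independent of $p$, as for homogeneous beta processes and their hierarchies. Then adding to the seed one independent location for each label yields the negative binomial processes themselves.

Put
\[
z_k(p)=p_kZ(p),\qquad\mu_k(\Pi)=\int z_k\,\dee\Pi.
\]
A \emph{gauge} is a function $c\,\mu_k^n$ on $\cC$, with $c\in(0,1]$, $k\in\Nats$ and $n\in\NNInts$. For open sets $\cU\subseteq\cC$ and $O\subseteq\nabla$, call $(\cU,O)$ \emph{gauged} if there are gauges $m_1,m_2,\dotsc$ such that, for every $k$, the function
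\begin{equation}\label{eq:gauged}
\Pi\mapsto\Pi\{p\in O\colon z_j(p)\ge m_j(\Pi)\text{ for all }j\le k\}
\end{equation}
is bounded below on $\cU$ by a gauge.

\begin{thm}\label{thm:multisets}
Let $r>0$ and let $\cC$ be any class of laws on $\nabla$. Then $\cC$ has a stateless negative binomial construction with parameter $r$ if and only if
\begin{enumerate}
\item $(\cC,\nabla)$ is gauged; and
\item whenever $\Pi\in\cC$, $O$ is open and $\Pi(O)>0$, the pair $(\cU,O)$ is gauged for some open neighborhood $\cU$ of $\Pi$ in $\cC$.
\end{enumerate}
In particular, the answer does not depend on $r$.
\end{thm}

\begin{proof}
We first compare topologies. Let $R_p$ be the law of the number of points in a Bernoulli process with masses $p$. We claim that the continuous map $p\mapsto R_p$ is an embedding. Suppose that $R_{p^n}\to R_p$. These laws are tight and have variance at most their mean, so the means $\sum_kp^n_k$ are bounded. The entire functions $\prod_k(1+p^n_k\zeta)$ are therefore locally bounded. They converge to $\prod_k(1+p_k\zeta)$ when $|1+\zeta|\le1$, and hence locally uniformly by Vitali's theorem. Hurwitz's theorem gives $p^n_k\to p_k$ for each $k$, and the derivatives at zero give $\sum_kp^n_k\to\sum_kp_k$. So $p^n\to p$ in $\ell^1$.

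The sizes $(|Y_n|)$ form an exchangeable sequence directed by $R_p$. By Section~\ref{sec:exch}, convergence of $\theta_\Pi$ therefore implies convergence of $\Pi$. The converse holds because the conditional probability of a word is continuous in $p$. We may thus identify $\cC$ with the space $\Theta=\{\theta_\Pi\colon\Pi\in\cC\}$.

Next we compare monomials with gauges. Let $w$ be an admissible word of length $n$ that uses at most $k$ labels, where $k\ge1$. Considering only the event that label $j$ is given to the $j$th largest atom for each $j$ used, we see that $w$ has conditional probability at least $z_k^{nk}/k!$. By Jensen's inequality, $\theta_\Pi[w]\ge\mu_k^{nk}/k!$. Since $1\ge\mu_1\ge\mu_2\ge\dotsb$, every monomial dominates a gauge. Conversely, every set of $k$ atoms contains one of mass at most $p_k$. So the word $(\{1,\dots,k\},\{1,\dots,k\},\emptyset)$ has conditional probability at most $z_k$, and every gauge dominates a monomial.

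Suppose that (1) and (2) hold, and let $\pi_\Pi$ be the law of $Q_p$ under $\Pi$. The map $p\mapsto Q_p$ is continuous, which gives (A). By \eqref{eq:nb}, for each $x\in E$ there are $c\in(0,1]$ and $k,n\in\Nats$ such that $Q_p(x)\ge c\,z_k(p)^n$ for all $p$. So (B) and (C) follow from (1) and (2), applied to preimages of open sets. Theorem~\ref{thm:main}(1) provides the construction.

Conversely, let $F$ be a stateless negative binomial construction. Split each private tape in four and run $F$ on each part, with the same shared tape, to obtain multisets $X^1,\dots,X^4$. Output the pair $(K,K')\in\NNInts^2$, where $K$ is the number of distinct elements of $X^1$, and
\[
K'=\begin{cases}|\supp X^2|&\text{if }\supp X^2=\supp X^3\text{ and }X^4\text{ is empty},\\0&\text{otherwise.}\end{cases}
\]
These statistics do not depend on the labels. We therefore have a stateless construction whose target is the law under $\Pi$ of $Q'_p$, where $Q'_p$ is the distribution of $(K,K')$ for four independent draws from $Q_p$. Each $Q'_p$ has full support, so this target is tame by Theorem~\ref{thm:main}(2).

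Put $\tilde p_k=1-(1-p_k)^r$. The map $p\mapsto\tilde p$ is a locally bi-Lipschitz bijection of $\nabla$, and the first marginal of $Q'_p$ is $R_{\tilde p}$. So the continuous map $p\mapsto Q'_p$ is an embedding, and every open subset of $\nabla$ is the preimage of an open set. For $k\ge1$,
\[
Q'_p(0,k)\le\tilde p_k\,Z(p)^r\le\max(r,1)\,z_k(p)^{\min(r,1)}.
\]
Hence a monomial lower bound on $Q'_p(0,k)$ implies a monomial lower bound on $z_k(p)$, and so a gauge lower bound. Conditions (B) and (C) now give (1) and (2).
\end{proof}

We give one positive and one negative consequence. For the second, recall from \citet[Thm.~1.2]{Roy14} that a homogeneous generalized beta process is built from an exchangeable partition. Take a diffuse mean measure of total mass one, and a partition with deterministic block frequencies $w_1,w_2,\dotsc$ that sum to one. The masses of the atoms then form a Poisson process with intensity $\sum_j\delta_{w_j}$.

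\begin{cor}\label{cor:multisets}
Let $r>0$.
\begin{enumerate}
\item Suppose that $\sup_{\Pi\in\cC}\Pi\{z_k<\eps\}\to0$ as $\eps\to0$, for every $k$. Then $\cC$ has a stateless negative binomial construction. For any constants $C_1,C_2,\dotsc$, this applies to the class of all laws with $\int\log(1/z_k)\,\dee\Pi\le C_k$ for every $k$.
\item The class of homogeneous, purely atomic generalized beta processes with masses in $\nabla$ has no stateless negative binomial construction.
\end{enumerate}
\end{cor}

\begin{proof}
(1) Let $O$ be open and let $0<c<1/2$. The set $\cU=\{\Pi\colon\Pi(O)>2c\}$ is open. Choose constant gauges $m_k$ such that $\Pi\{z_k<m_k\}\le c\,2^{-k}$ for all $\Pi\in\cC$. Then \eqref{eq:gauged} is at least $c$ on $\cU$, which gives both conditions of Theorem~\ref{thm:multisets}. The last assertion follows from Markov's inequality.

(2) Let $P_1,P_2,\dotsc$ be independent Poisson variables with mean one. Let $\Pi$ be the law obtained by taking $P_j$ atoms of mass $2^{-j}$ for each $j$. For $n\ge2$ and $s\in(0,1)$, define $\Pi_{n,s}$ in the same way from the masses
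\[
w_1=\tfrac12+(1-s)2^{-n},\qquad w_j=2^{-j}\ \ (2\le j\le n),\qquad w_j=s\,2^{-j}\ \ (j>n).
\]
These sum to one, so all the laws belong to the class. Under the coupling through $(P_j)$, the expected $\ell^1$ distance between the ranked masses is at most $2^{1-n}$. So any neighborhood $\cU$ of $\Pi$ contains $\Pi_{n,s}$ for some fixed $n$ and all $s$.

On the event $P_1\ge k$, we have $z_k\ge\frac12\,4^{-P_1}\prod_{j\ge2}(1-2^{-j})^{P_j}$. The right side is a.s.\ positive and does not involve $s$, so every gauge is bounded away from zero uniformly in $s$. Let $O=\{\sum_kp_k<2\}$, for which $\Pi(O)\ge1/2$ by Markov's inequality, and let $k=2^{n+1}$. On $O$ we have $p_k<2^{-n}$, which under $\Pi_{n,s}$ forces $z_k\le p_k\le s$. Thus \eqref{eq:gauged} vanishes at $\Pi_{n,s}$ for small $s$, and $(\cU,O)$ is not gauged.
\end{proof}

\section{The cost for binary sequences}\label{sec:cost}

Let $E=\{0,1\}$, and identify a p.m.f.\ with its mean. Fix $\delta\in(0,1/3]$, and let $\Theta_\delta$ be the set of exchangeable laws whose mixing measure is carried by $[\delta,1-\delta]$. The \emph{coding radius} $T$ of a representation $F$ is the least $t$ such that $F(\omega,u)$ halts having read only entries of $\omega|t$ and $u|t$.

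In this setting the construction can be made explicit. Let $H$ be the distribution function of $\pi_\theta$. The shared bits give a uniform variable $V$ on $[0,1]$, and every party will toss a coin with bias $H^{-1}(V)=\inf\{y\colon H(y)\ge V\}$. Fix a smooth function $f\colon[0,1]\to[\delta,1-\delta]$ that equals $\delta$ on $[0,1/8]$ and $1-\delta$ on $[7/8,1]$.

We use the following theorem of \citet{HNP11}. If $\alpha>0$ is not an integer and $f\in C^\alpha[0,1]$ takes values in $(0,1)$, then an $f(p)$-coin can be simulated from $M$ tosses each of a $p$-coin and a fair coin, with $\sup_p\PP\{M>n\}=O(n^{-\alpha/2})$. Taking $\alpha=5/2$, we obtain a factory for our $f$ with $\sup_p\EE M<\infty$.

\begin{algorithm}\label{alg:binary}
Let $U$ be uniform on $[\delta,1-\delta]$, generated from private bits. Output the result of the factory for $f$, where each toss of the input coin is produced as follows, always with the same $U$ and $V$. For $i=1,2,\dotsc$, put $\eta=2^{-i}$ and $t_i=4i\cdot4^i$.
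\begin{enumerate}
\item Read $t_i$ entries of each of the next $t_i$ unused private runs. Let $\hat H$ be the empirical distribution function of their $t_i$ averages.
\item From the first $i$ bits of each, compute approximations $\tilde U$ and $\tilde V$ within $\eta$ of $U$ and $V$.
\item Return $1$ if $\hat H(\tilde U+2\eta)+2\eta<\tilde V$, and return $0$ if $\hat H(\tilde U-2\eta)-2\eta>\tilde V$. Otherwise go on to the next $i$.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:cost}
Algorithm~\ref{alg:binary} is a black-box de Finetti representation of $\Theta_\delta$, and there is a constant $C_\delta$ such that
\[
\sup_{\theta\in\Theta_\delta}\PP_\theta\{T>t\}\le C_\delta\sqrt{\frac{\log t}{t}},\qquad t\ge2.
\]
Conversely, there are absolute constants $c>0$ and $t_0$ such that every black-box de Finetti representation of $\Theta_\delta$ satisfies
\[
\sup_{\theta\in\Theta_\delta}\PP_\theta\{T>t\}\ge\frac c{\sqrt{t\log t}},\qquad t\ge t_0.
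\]
\end{thm}

\begin{proof}
Consider stage $i$ of one toss. Apply Hoeffding's inequality to the average of each run, and the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Mas90} to the biases that direct the runs. Outside an event of probability at most $(2t_i+2)e^{-8i}\le2^{-i-3}$, we obtain
\begin{equation}\label{eq:band}
H(y-\eta)-\eta\le\hat H(y)\le H(y+\eta)+\eta\qquad\text{for all }y.
\end{equation}
Suppose that \eqref{eq:band} holds. If the stage returns $1$, then
\[
H(U)\le\hat H(\tilde U+2\eta)+\eta<\tilde V-\eta\le V.
\]
Similarly, if it returns $0$, then $H(U)>V$. Also, the stage does return a value unless
\[
H(U-4\eta)-4\eta\le V\le H(U+4\eta)+4\eta.
\]
This event has probability at most $8\eta+8\eta/(1-2\delta)\le32\eta$, because $H(y+4\eta)-H(y-4\eta)$ integrates to $8\eta$ over the real line. So the final stage $I$ of a toss satisfies $\PP_\theta\{I>i\}\le33\cdot2^{-i}$.

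Given $(U,V)$, the tosses are therefore a.s.\ defined and i.i.d., and each equals $\mathbf 1\{H(U)<V\}=\mathbf 1\{U<H^{-1}(V)\}$ with probability at least $7/8$. By the choice of $f$, the output is $1$ with conditional probability exactly
\[
\delta+(1-2\delta)\,\mathbf 1\{U<H^{-1}(V)\}.
\]
The average of this quantity over $U$ is $H^{-1}(V)$, which has law $\pi_\theta$. So the algorithm is a representation.

Let $I_l$ be the final stage of the $l$th toss. Allotting the private bits alternately to $U$ and to the factory, we have $T\le2\sum_{l\le M}t_{I_l}$. Markov's inequality, and Wald's identity applied conditionally on $(U,V)$, give
\[
\PP_\theta\{T>t\}\le\frac1t\,\EE\sum_{l\le M}\min(2t_{I_l},t)\le\frac{C'_\delta}t\sum_{i\ge1}2^{-i}\min(i4^i,t).
\]
Splitting the last sum where $i4^i$ first exceeds $t$ shows that it is $O(\sqrt{t\log t})$.

For the lower bound we use two priors with matching moments, a familiar device in minimax theory \citep{LNS99}. Put $k=\lceil2\log_2t\rceil$ and $\eps=1/(3\sqrt{kt})$. For large $t$, the points $y_j=1/2+j\eps$, $0\le j\le k$, lie in $[1/2,2/3]$. Let the mixing measure of $\theta$ give mass $2^{1-k}\binom kj$ to each $y_j$ with $j$ even, and let that of $\theta'$ do the same for $j$ odd.

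Let $\beta_y$ be the law of $t$ independent $y$-coins $\xi_1,\dots,\xi_t$. Then
\[
\frac{\beta_{y+h}}{\beta_y}=\prod_{i\le t}\Bigl(1+h\,\frac{\xi_i-y}{y(1-y)}\Bigr).
\]
Products over distinct sets of the variables $\xi_i-y$ are orthogonal under $\beta_y$. So for $y\in[1/2,2/3]$, the Cauchy--Schwarz inequality gives
\[
\|\partial_y^k\beta_y\|_1\le k!\binom tk^{1/2}\bigl(y(1-y)\bigr)^{-k/2}\le(9kt)^{k/2}=\eps^{-k}.
\]
The laws of the first $t$ entries of a run under $\theta$ and $\theta'$ differ by $2^{1-k}$ times a $k$th finite difference of $y\mapsto\beta_y$ with step $\eps$. Their total variation distance is therefore at most $2^{-k}\le t^{-2}$. Hence the two laws of the private block $u|t$ are within total variation distance $1/t$.

Fix a shared block of size $t$. It has positive probability under both sources. Given this block, let $L$ and $1-L'$ be the probabilities under $\theta$ that $T\le t$ with output $1$ and with output $0$, respectively. On almost every extension of the block, the bias \eqref{eq:qF} lies in $[L,L']$. So this interval contains a point $y_j$ with $j$ even. The corresponding interval for $\theta'$ contains a point with $j$ odd, and its endpoints are within $1/t$ of $L$ and $L'$. Hence $L'-L\ge\eps-1/t$. But $L'-L$ is the conditional probability that $T>t$. Averaging over the shared block gives $\PP_\theta\{T>t\}\ge\eps-1/t$, which proves the bound.
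\end{proof}

\appendix

\section{Factories on arbitrary domains}\label{sec:factory}

Here we prove Lemma~\ref{lem:factory}. The recursion at the end of the proof follows \citet{KO94} and \citet{PS22}. Because $D$ need not be compact, we replace their fixed sample sizes by sequential estimates.

\begin{lem}\label{lem:estimate}
Let $\varphi$ be a continuous map from $D$ to a metric space, and let $\eps,\alpha>0$. There is a finitary algorithm that, for every $(\theta,v)\in D$, halts a.s.\ and returns a point within $\eps$ of $\varphi(\theta,v)$ with probability at least $1-\alpha$.
\end{lem}

\begin{proof}
Enumerate the words as $w_1,w_2,\dotsc$. At stage $n$, use fresh runs to form empirical frequencies of $w_1,\dots,w_n$. Take enough runs that, whatever $\theta$ is, all these frequencies are within $1/n$ of their means with probability at least $1-\alpha2^{-n}$. Let $C_n$ be the set of $(\theta',v')\in D$ such that $\theta'[w_i]$ is within $1/n$ of the $i$th frequency for all $i\le n$, and $v'$ agrees with $v$ in the first $n$ coordinates. If $C_n$ is nonempty and $\varphi(C_n)$ has diameter at most $\eps$, halt and return a point of $\varphi(C_n)$. There are only countably many possible sets $C_n$, so these points can be fixed in advance.

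With probability at least $1-\alpha$, every $C_n$ contains $(\theta,v)$, and then the answer is accurate. By the Borel--Cantelli lemma, a.s.\ all but finitely many $C_n$ contain $(\theta,v)$. These sets eventually lie in any given neighborhood of $(\theta,v)$, so the algorithm halts by continuity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:factory}]
We suppress the argument $(\theta,v)$. We first construct a simulable $g\colon D\to\Delta$ with $g\le32q$. Repeat the following attempt, with fresh parts of the tape, until a letter is accepted.
\begin{enumerate}
\item By Lemma~\ref{lem:estimate}, find $\hat q\in\Delta$ such that $\|\hat q-q\|_1\le1/4$ with probability at least $1/2$. Draw a letter $x$ from $\hat q$.
\item For $i=1,2,\dotsc$, estimate $q(x)$ to within $\hat q(x)/8$, with error probability at most $2^{-i-1}$. If the estimate is less than $3\hat q(x)/8$, abandon the attempt. Otherwise toss an $m_x$-coin, and accept $x$ if it shows $1$.
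\end{enumerate}

Condition on $\hat q$, and let $\hat q(x)>0$. If $q(x)<\hat q(x)/4$, then round $i$ reaches the coin only when its estimate is in error. So step 2 ends a.s., and it accepts with probability at most $\sum_i2^{-i-1}m_x\le q(x)$. If $q(x)\ge\hat q(x)/4$, then $m_x>0$, so step 2 again ends a.s., and $x$ is drawn with probability at most $4q(x)$. In both cases, an attempt yields $x$ with probability at most $4q(x)$.

If $\|\hat q-q\|_1\le1/4$, then the letters with $q(x)\ge\hat q(x)/2$ have mass at least $1/2$ under $\hat q$. Such a letter is abandoned only when some estimate is in error, which has probability at most $1/2$. An attempt therefore succeeds with probability at least $1/8$, and the law $g$ of the accepted letter satisfies $g\le32q$.

Now write $q=\frac1{64}g+\frac{63}{64}q'$. Then $q'$ is a p.m.f., it is continuous because $g$ is simulable, and $q/2\le q'\le2q$. So $q'$ satisfies the hypotheses of the lemma with the functions $m_x/2$. Iterating, we obtain simulable maps $g_0,g_1,\dotsc$ such that
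\[
q=\sum_{k\ge0}\frac1{64}\Bigl(\frac{63}{64}\Bigr)^kg_k.
\]
To simulate $q$, draw $k$ from this geometric distribution and simulate $g_k$.
\end{proof}

\end{document}
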